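\documentclass[reqno]{amsart}
\usepackage{amssymb,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{defi}[theorem]{Definition}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\cS}{\mathcal S}
\newcommand{\cW}{\mathcal W}
\newcommand{\cD}{\mathcal D}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[Minimum time headway with non-identical gains]{The minimum time headway of adaptive cruise control with non-identical gains and parasitic actuation delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Vehicles that all use the same gains in the standard linear adaptive cruise control (ACC) law need a time headway of at least $2\tau_0$ for string stability, where $\tau_0$ bounds either a pure actuation delay or a first-order lag. We ask how much of this limit is due to the actuator and how much to the gains being the same. We keep the control law and the common headway, repeat a finite pattern of gains along the platoon, and require that disturbances are not amplified over one period of the pattern. For an actuator made of a bounded delay and any number of bounded lags, with the lags common to all vehicles, we prove that such a pattern exists if and only if the headway exceeds a number $h^*$. This number is the derivative at the origin of the conformal map of an explicit domain onto a strip, and it is always smaller than the limit for identical gains. Below $h^*$, amplification grows exponentially with the platoon size for every stabilizing gain sequence, periodic or not, whose position gains are bounded away from zero. For a pure delay, $1.62\tau_0<h^*\le1.77\tau_0$. For a lag $T$ and a short delay $\tau_0$, the limit falls from $2(T+\tau_0)$ to asymptotically $2\sqrt{T\tau_0}$, and for a pure lag every positive headway is employable. For cooperative ACC, we show that two alternating gain sets improve on the known headway for every feedforward gain in $[0,1)$.
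\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
The capacity of a lane of automated vehicles depends on how closely they can follow one another. Under a constant time headway policy, the desired gap grows linearly with speed, with slope $h_w$. Adaptive Cruise Control (ACC) regulates this gap from onboard measurements, and Cooperative ACC (CACC) adds the communicated acceleration of the predecessor with a gain $k_a$. Since actuators respond late, a headway that is too small makes disturbances grow along the platoon.

For a first-order actuation lag bounded by $\tau_0$, the minimum employable headway is $2\tau_0$ for ACC~\cite{SR} and $2\tau_0/(1+k_a)$ for CACC~\cite{DKP}. Ma, Pagilla and Darbha~\cite{MPD} proved that the same headways suffice for an uncertain pure delay; see also the critical delays in~\cite{GO}. Thus lag and delay appear to cost the same. In these results every vehicle uses the same gains. Gains are software settings, however, and varying them along the platoon needs no additional sensor and no real-time communication.

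Non-identical vehicles have been studied from several directions. Holland~\cite{Hol} gave a long-wave stability criterion for mixed traffic. Monteil, Bouroche and Leith~\cite{MBL} formalized weak string stability, in which one vehicle may offset the amplification of another. Non-identical controllers were proposed for platoons in~\cite{KD,BMH,Pat} and for flocks with delays in~\cite{MBDM}, and Middleton and Braslavsky~\cite{MB} gave conditions under which heterogeneous linear control cannot prevent string instability. The work closest to our question is that of Korbmacher and Tordeux~\cite{KT}, who show that non-uniform time gaps outperform uniform ones under the long-wavelength stability condition. So the idea that heterogeneity can help is not new. A long-wave condition, however, does not control the resonances that a delay produces in the vehicles with large gains. To our knowledge, the minimum headway over all gain sequences, with all frequencies taken into account, has not been determined.

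This paper determines it for ACC. We consider an uncertain delay in series with finitely many uncertain lags, the lags being common to all vehicles, and we measure string stability over one period of a repeated gain pattern. Our results are as follows.
\begin{enumerate}[(1)]
\item A robustly string stable pattern with common headway $h_w$ exists if and only if $h_w>h^*$, where $h^*$ is the conformal invariant in Definition~\ref{def:hstar}. Unequal headways do not lower the limit on the mean headway. Neither do aperiodic gains, if the position gains are bounded away from zero.
\item We have $2/\omega_0\le h^*\le\pi/\omega_0$, where $\omega_0$ is the frequency at which the slowest actuator has a phase lag of $90^\circ$. For a pure delay, $1.62\tau_0<h^*\le1.77\tau_0$. For a single lag without delay there is no positive limit at all. The equivalence of lag and delay therefore depends on the gains being identical.
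\item For CACC with any $k_a\in[0,1)$, a pattern of length two is robustly string stable at some headway below $2\tau_0/(1+k_a)$. We do not determine the exact limit for $k_a>0$.
\end{enumerate}

Section~\ref{sec:prelim} describes the model and defines $h^*$. Section~\ref{sec:main} contains the theorems, Section~\ref{sec:example} gives explicit gains, and Section~\ref{sec:conclusion} concludes. The longer proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}
\subsection{Vehicle string model}
Vehicle $0$ leads, and follower $i\ge1$ obeys
\begin{equation}\label{eq:model}
\dot x_i=v_i,\quad \dot v_i=a_i,\quad \hat a_i=G(s;\tau_i,T)\,\hat u_i,\quad
G(s;\tau,T)=\frac{e^{-\tau s}}{\prod_{l=1}^n(1+T_ls)},
\end{equation}
where hats denote Laplace transforms and $n\ge0$. The parameters are \emph{admissible} if $\tau_i\in[0,\tau_0]$ for all $i$ and $T\in\cT\coloneqq\prod_l[0,\bar T_l]$, where $\tau_0$ and the $\bar T_l$ are given positive bounds. The delays may differ between vehicles. The model of~\cite{MPD} is the case $n=0$ with equal delays. We write
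\[
\tau_\Sigma=\tau_0+\sum_l\bar T_l,\qquad z(s;\tau,T)=\frac{s}{G(s;\tau,T)},\qquad z(s)=z(s;\tau_0,\bar T).
\]
For $\omega\ge0$ we have $z(j\omega;\tau_0,T)=j\rho e^{j\phi}$, where
\begin{equation}\label{eq:rhophi}
\rho(\omega,T)=\omega\prod_l\sqrt{1+T_l^2\omega^2},\qquad
\phi(\omega,T)=\tau_0\omega+\sum_l\arctan(T_l\omega).
\end{equation}
Define $\omega_0$ by $\phi(\omega_0,\bar T)=\pi/2$, and let $L=\rho(\omega_0,\bar T)=-z(j\omega_0)$.

\subsection{Definitions and background results}
For $s=\sigma+j\omega$ with $\omega>0$, a continuous argument of $z(s)$ is
\[
A(s)=\arg s+\tau_0\omega+\sum_l\arg(1+\bar T_ls),
\]
where each $\arg$ lies in $(0,\pi)$.

\begin{defi}\label{def:hstar}
Let
\[
\cS=\mathbb R\cup\{\sigma+j\omega:\ \omega\ne0,\ A(|\sigma|+j|\omega|)<\pi\}.
\]
Let $\psi$ be the conformal map of $\cS$ onto the strip $|\im\zeta|<\pi$ with $\psi(0)=0$ and $\psi'(0)>0$. The \emph{critical headway} is $h^*=\psi'(0)$.
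\end{defi}

Appendix~\ref{app:A} shows that $\cS$ is a channel around the real axis whose half-width increases from $\omega_0$ at $\sigma=0$ to $\pi/\tau_0$ at infinity, so $\psi$ exists. The upper right edge of the channel is the curve
\[
\Gamma=\{\sigma+j\omega:\ \sigma\ge0,\ \omega>0,\ A(\sigma+j\omega)=\pi\},
\]
which starts at $j\omega_0$. For a pure delay it is $\sigma=-\omega\cot(\tau_0\omega)$, $\pi/2\le\tau_0\omega<\pi$.

We use four classical facts.

\begin{lemma}[\cite{Dur,Pom,Ran}]\label{lem:classical}
\begin{enumerate}[(a)]
\item A conformal map between Jordan domains of the Riemann sphere extends to a homeomorphism of their closures.
\item If $\cS_1\subset\cS_2$ are mapped onto the strip by $\psi_1,\psi_2$, normalized as in Definition~\ref{def:hstar}, then $\psi_1'(0)\ge\psi_2'(0)$.
\item A bounded harmonic function on an open subset of a half-plane is nonnegative if its limits at all finite boundary points are nonnegative.
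\item A function in the Hardy space $H^p$ of a half-plane, $1\le p<\infty$, is the Poisson integral of its boundary values.
\end{enumerate}
\end{lemma}

\section{Main Results}\label{sec:main}
\subsection{Control input and propagation equation for ACC and CACC}
We use the control law of~\cite{MPD} with gains that depend on the vehicle:
\[
u_i=k_aa_{i-1}-k_{vi}(v_i-v_{i-1})-k_{pi}\delta_i,\qquad \delta_i=x_i-x_{i-1}+d+h_iv_i .
\]
Here $d$ is the standstill spacing, $k_{vi},k_{pi},h_i$ are positive, and $k_a\in[0,1)$, with $k_a=0$ for ACC. Starting from equilibrium, $\hat a_i=H_i\hat a_{i-1}$, where
\begin{equation}\label{eq:H}
H_i=\frac{\cN_i}{\cD_i},\qquad \cN_i=k_as^2+k_{vi}s+k_{pi},\qquad
\cD_i=s\,z(s;\tau_i,T)+\gamma_is+k_{pi},
\end{equation}
and $\gamma_i=k_{vi}+h_ik_{pi}$. The spacing errors are
\begin{equation}\label{eq:delta}
\hat\delta_i=\frac{k_a+h_i(k_as+k_{vi})-1/G(s;\tau_i,T)}{\cD_i}\;\hat a_{i-1}.
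\end{equation}
Vehicle $i$ is \emph{internally stable} if $\cD_i$ has no zero in $\re s\ge0$.

\begin{defi}\label{def:ss}
A \emph{pattern} of length $m$ is a list $(k_{vi},k_{pi},h_i)_{i=1}^m$, repeated periodically along the platoon. It is \emph{robustly string stable} if $|H_1(j\omega)\cdots H_m(j\omega)|\le1$ for all real $\omega$ and all admissible parameters.
\end{defi}

For $m=1$ this is the requirement of~\cite{MPD}. In general it is weak string stability~\cite{MBL} imposed on one period. By Theorem~\ref{thm:internal} it implies internal stability. It then bounds the $L_2$ gain from the acceleration of any vehicle to any later acceleration or spacing error, independently of the platoon size. When the delays are equal, \eqref{eq:delta} also gives $\|\delta_{i+m}\|_2\le\|\delta_i\|_2$ for all $i$.

\subsection{ACC based platooning}
Throughout this subsection $k_a=0$, except where stated.

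\subsubsection{String stability analysis}
If $k_{pi}$ is neglected, then $1/H_i=1+\xi_iz$ with $\xi_i=1/k_{vi}$. The next lemma says that $\psi$ is an average of logarithms of such factors. The averaging measure is therefore the natural candidate for the best distribution of gains.

For $0<\varphi\le\pi/2$, let $R(\varphi)=\rho(\omega,\bar T)$, where $\omega$ solves $\phi(\omega,\bar T)=\varphi$.

\begin{lemma}\label{lem:measure}
There is a probability measure $\mu$ without atoms, supported on a compact subset of $[1/L,\infty)$, such that
\begin{equation}\label{eq:rep}
\psi(s)=\int\log\bigl(1+\xi z(s)\bigr)\,d\mu(\xi)\qquad\text{if }\im s>0,\ A(s)<\pi .
\end{equation}
Moreover,
\begin{gather}
\int\xi\,d\mu=h^*,\qquad \int\xi^2\,d\mu=2\tau_\Sigma h^*,\label{eq:moments}\\
\int\log\bigl|1+j\xi re^{j\varphi}\bigr|\,d\mu(\xi)>0\qquad\text{if }0<\varphi\le\pi/2,\ r>R(\varphi).\label{eq:positive}
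\end{gather}
\end{lemma}
\begin{proof} See Appendix~\ref{app:A}. \end{proof}

The essential point is that $\mu$ is positive and lives on real gains. In the language of potential theory, the distribution of $-1/\xi$ is an electrostatic skeleton of the region enclosed by the loop $z(j[-\omega_0,\omega_0])$. Skeletons of simplices were constructed by reflection in~\cite{ELR}. Our construction is also a reflection, across the imaginary $s$-axis.

\begin{theorem}\label{thm:necessary}
Consider $N$ internally stable ACC vehicles with $\tau_i=\tau_0$, $T=\bar T$, and arbitrary positive gains and headways. Let $M=\|H_1\cdots H_N\|_\infty$ and $\bar h=\frac1N\sum_ih_i$.
\begin{enumerate}[(a)]
\item If $M\le1$, then $\bar h>h^*$.
\item If $\bar h\le h<h^*$ and all $k_{pi}\ge\kappa>0$, then $M\ge e^{cN}$, where
\[
c=\sup_{s>0}\bigl\{\psi(s)-hs-s\,z(s)/\kappa\bigr\}>0 .
\]
\item If $N=1$ and $M\le1$, then $h_1\ge2\tau_\Sigma$.
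\end{enumerate}
\end{theorem}

Part (c) is the familiar limit for identical gains. We include a proof that covers the model~\eqref{eq:model}.

\begin{proof}
Let $f_i=\log(\cD_i/\cN_i)$ on $\re s\ge0$, with $f_i(0)=0$. Then $f_i'(0)=h_i$.

We first bound the phase of each vehicle on $\Gamma$. On the closed first quadrant without the origin, let $\beta_i$ be the continuous argument of $\cD_i/s=z+\gamma_i+k_{pi}/s$ that vanishes for $s>0$. Since $\cD_i/(sz)\to1$ as $|s|\to\infty$ in the quadrant, $\beta_i-A\to0$, and so $\beta_i\to\pi$ along $\Gamma$. On $\Gamma$ the function $z$ is real, so $\im(\cD_i/s)=k_{pi}\im(1/s)<0$. By continuity,
\begin{equation}\label{eq:beta}
\pi<\beta_i<2\pi\quad\text{on }\Gamma.
\end{equation}
The argument of $\cN_i/s=k_{vi}+k_{pi}/s$ lies in $(-\pi/2,0]$ throughout the quadrant. Hence $\im f_i>\pi$ on $\Gamma$.

On $\mathcal R=\cS\cap\{\re s>0\}$, define
\[
F=\frac1N\Bigl(\log M+\sum_{i=1}^Nf_i\Bigr)-\psi .
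\]
Both $f_i-\log z$ and, by~\eqref{eq:rep}, $\psi-\log z$ are bounded at infinity. So $F$ is bounded, and it is continuous up to the boundary. On $j[-\omega_0,\omega_0]$ we have $\re\psi=0$, and thus $\re F\ge0$. On $\Gamma$ we have $\im\psi=\pi$, and thus $\im F>0$.

We combine these two conditions by the Keldysh--Sedov device for mixed boundary problems. Put $B=F/\cosh(\psi/2)$. Apart from the corners $\pm j\omega_0$, the denominator is positive on the segment and is a positive multiple of $j$ on $\Gamma$. So $\re B\ge0$ on the segment, and $\re B>0$ on $\Gamma$ and on its mirror image.

Now regard $B$ as a function of $w=\sinh(\psi/2)$, which maps $\mathcal R$ conformally onto $\re w>0$. For a constant $C$,
\[
|B|\le C|1+w^2|^{-1/2}\le C|1-(\im w)^2|^{-1/2},
\]
so $B\in H^{3/2}$. By Lemma~\ref{lem:classical}(d),
\[
\frac{B(w)}{w}=\frac1\pi\int_{-\infty}^\infty\frac{\re B(jy)}{w^2+y^2}\,dy\qquad(w>0).
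\]
The right side is positive and increases as $w\downarrow0$. Therefore
\begin{equation}\label{eq:F}
F(s)>0\ \text{ for }s>0,\qquad \liminf_{s\downarrow0}F(s)/s>0 .
\end{equation}

(a) Since $H_i(0)=1$, we have $M=1$ and $F(0)=0$. By~\eqref{eq:F}, $\bar h-h^*=F'(0)>0$.

(b) For $s>0$,
\[
f_i(s)=\log\Bigl(1+\frac{s(z+h_ik_{pi})}{k_{vi}s+k_{pi}}\Bigr)\le h_is+\frac{s\,z(s)}{\kappa}.
\]
With~\eqref{eq:F} this gives $\log M\ge cN$. The expression that defines $c$ equals $(h^*-h)s+O(s^2)$, so $c>0$.

(c) We drop the index. Suppose that $\gamma>L$. Then $\re(\cD/s)=\gamma-\rho\sin\phi>0$ on $j(0,\omega_0]$. Since $\beta(j\omega)\to-\pi/2$ as $\omega\downarrow0$, we get $|\beta(j\omega_0)|<\pi/2$, contrary to~\eqref{eq:beta}. Hence $hk_p<\gamma\le L$, and some $\omega\in(0,\omega_0)$ satisfies $\rho\sin\phi=hk_p$. At this frequency $\cD=\cN-\omega\rho\cos\phi$ and $\re\cN=k_p$. So $|\cD|\ge|\cN|$ requires $\omega\rho\cos\phi\ge2k_p$, that is, $h\ge2\tan\phi/\omega$. The tangent is superadditive on $[0,\pi/2)$, so $\tan\phi\ge\tau_\Sigma\omega$.
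\end{proof}

For the converse we need to handle the uncertainty and the position gains. The next lemma does both, for any $k_a\in[0,1)$. With $\rho,\phi$ as in~\eqref{eq:rhophi} and $\tilde\phi=\min\{\phi,\pi/2\}$, let
\[
\ell(\xi,\omega,T)=\frac1{2\omega^2}\log\frac{1-2\xi\rho\sin\tilde\phi+\xi^2\rho^2}{1+k_a^2\xi^2\omega^2},\qquad \xi>1/L,\ \omega>0,\ T\in\cT .
\]

\begin{lemma}\label{lem:design}
\begin{enumerate}[(a)]
\item $\rho\ge R(\tilde\phi)$ for all $\omega>0$ and $T\in\cT$.
\item The function $\ell$ is finite. Together with its $\xi$-derivatives, it extends continuously to $\omega=0$, where
\[
\ell(\xi,0,T)=\tfrac12(1-k_a^2)\xi^2-\Bigl(\tau_0+\sum_lT_l\Bigr)\xi .
\]
\item Let $\xi_1\ge\dots\ge\xi_m>1/L$ satisfy $\sum_i\ell(\xi_i,\omega,T)>0$ for all $\omega\ge0$ and $T\in\cT$, and let $h_w>\frac{1-k_a}{m}\sum_i\xi_i$. For all small $\eps>0$, the pattern
\[
k_{vi}=1/\xi_i,\qquad k_{pi}=\eps/\xi_i,\qquad h_i=h_w
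\]
is robustly string stable. In addition, $\|H_1\cdots H_i\|_\infty\le1+O(\eps)$, uniformly in $i\ge1$ and in the admissible parameters.
\end{enumerate}
\end{lemma}
\begin{proof} See Appendix~\ref{app:B}. \end{proof}

\begin{theorem}\label{thm:sufficient}
Let $h_w>h^*$ and $\eta>0$. There is a robustly string stable ACC pattern in which every vehicle has headway $h_w$, and for which $\|H_1\cdots H_i\|_\infty\le1+\eta$ for all $i\ge1$ and all admissible parameters.
\end{theorem}
\begin{proof}
Choose $\lambda>1$ with $\lambda h^*<h_w$, and let $I(\omega,T)=\int\ell(\lambda\xi,\omega,T)\,d\mu(\xi)$. For $\omega>0$, Lemma~\ref{lem:design}(a) and~\eqref{eq:positive} give
\[
\omega^2I(\omega,T)=\int\log\bigl|1+j\xi\lambda\rho e^{j\tilde\phi}\bigr|\,d\mu(\xi)>0 .
\]
By~\eqref{eq:moments}, $I(0,T)\ge(\lambda^2-\lambda)\tau_\Sigma h^*>0$. So $I$ has a positive minimum on $[0,3L]\times\cT$.

Let $\xi_i$ be $\lambda$ times a quantile of $\mu$ of order $1-(i-\frac12)/m$, for $i=1,\dots,m$. As $m\to\infty$, the mean of the $\xi_i$ tends to $\lambda h^*$. By uniform continuity, $\frac1m\sum_i\ell(\xi_i,\omega,T)\to I(\omega,T)$ uniformly on $[0,3L]\times\cT$. For $\omega>3L$ each term is positive, because $\xi_i\rho>3$. Thus Lemma~\ref{lem:design}(c) applies when $m$ is large.
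\end{proof}

\subsubsection{Internal stability analysis}
In~\cite{MPD}, internal stability is derived from sufficient conditions for string stability by Pontryagin's theorem. For patterns we use the standard zero exclusion argument.

\begin{theorem}\label{thm:internal}
For any $k_a\in[0,1)$, every vehicle of a robustly string stable pattern is internally stable for all admissible parameters.
\end{theorem}
\begin{proof}
No $\cN_i$ vanishes on the imaginary axis, since $k_{vi},k_{pi}>0$. By Definition~\ref{def:ss}, no $\cD_i$ vanishes there for any admissible parameters. In $\re s\ge0$, the zeros of $\cD_i$ are those of $s^2+(\gamma_is+k_{pi})G$. They lie in a fixed disc, because $|G|\le1$. By the argument principle, their number is constant on the connected set $[0,\tau_0]\times\cT$. It is zero at $\tau_i=0$, $T=0$, where $\cD_i$ is a quadratic with positive coefficients.
\end{proof}

Theorems~\ref{thm:necessary}, \ref{thm:sufficient} and~\ref{thm:internal} together answer our question.

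\begin{corollary}\label{cor:main}
A robustly string stable ACC pattern with common headway $h_w$ exists if and only if $h_w>h^*$.
\end{corollary}

\subsubsection{Size of the critical headway}
\begin{theorem}\label{thm:size}
\begin{enumerate}[(a)]
\item $h^*<2\tau_\Sigma$ and $2/\omega_0\le h^*\le\pi/\omega_0$.
\item For $n=1$, $h^*/\sqrt{\tau_0\bar T_1}\to2$ as $\tau_0/\bar T_1\to0$.
\item For $n=0$, $h^*=c^*\tau_0$ with $1.62<c^*\le1.77$. Every $h_w>1.77\tau_0$ is employable with a pattern of length two.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) The variance of $\mu$ is positive, and by~\eqref{eq:moments} it equals $h^*(2\tau_\Sigma-h^*)$. Next, $\cS$ contains the strip $|\omega|<\omega_0$ and is contained in the plane slit along $\pm j[\omega_0,\infty)$. The normalized maps of these two domains are $\pi s/\omega_0$ and $2\operatorname{arsinh}(s/\omega_0)$. Now apply Lemma~\ref{lem:classical}(b).

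(b) From $\tau_0\omega_0=\arctan\bigl(1/(\bar T_1\omega_0)\bigr)$ we get $\tau_0\omega_0\to0$ and $\tau_0\bar T_1\omega_0^2\to1$. The domain $\cS/\omega_0$ contains the strip $|\im s|<1$, and in the first quadrant $A(\omega_0s)\le2\arg s+\tau_0\omega_0\im s$. So $\cS/\omega_0$ eventually contains any given compact subset of the plane slit along $\pm j[1,\infty)$. Take as this subset the image of the closed disc of radius $r<1$ under a Riemann map onto the slit plane that fixes $0$. Lemma~\ref{lem:classical}(b) gives $\limsup\omega_0h^*\le2/r$. Together with (a), this yields $\omega_0h^*\to2$.

(c) See Appendix~\ref{app:C}.
\end{proof}

\begin{corollary}\label{cor:lag}
For an actuator with no delay and a single common lag $T_1\in[0,\bar T_1]$, every $h_w>0$ admits a robustly string stable ACC pattern.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:size}(b), $h^*<h_w$ for some small $\tau_0>0$. The pattern given by Theorem~\ref{thm:sufficient} for this $\tau_0$ covers the case $\tau_i=0$.
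\end{proof}

\subsection{CACC based platooning}
\begin{theorem}\label{thm:cacc}
For every $k_a\in[0,1)$ there is a robustly string stable pattern of length two with a common headway $h_w<2\tau_\Sigma/(1+k_a)$.
\end{theorem}
\begin{proof}
For $\omega>0$, the sign of $\ell$ is the sign of
\begin{equation}\label{eq:sign}
\xi(\rho^2-k_a^2\omega^2)-2\rho\sin\tilde\phi .
\end{equation}
Since $\rho\ge\omega$, we have $\ell>0$ whenever $\xi>1/L$ and $\omega\ge\Omega\coloneqq2L/(1-k_a^2)$.

Let $\xi_0=2\tau_\Sigma/(1-k_a^2)$. It exceeds $1/L$, because $L\ge\omega_0\ge\pi/(2\tau_\Sigma)$. Since $\sin\tilde\phi<\tau_\Sigma\omega$, we have $\ell(\xi_0,\omega,T)>0$ for $\omega>0$, and hence $\ell(\xi_0,0,T)\ge0$. At $\omega=0$ we have $\partial_\xi^2\ell=1-k_a^2$. So for some $\omega_1\in(0,\Omega)$, the function $\ell$ is strictly convex in $\xi$ on a fixed neighborhood of $\xi_0$, for all $\omega\le\omega_1$ and $T\in\cT$. Therefore, for small $\Delta>0$,
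\[
\ell(\xi_0+\Delta,\omega,T)+\ell(\xi_0-\Delta,\omega,T)>0\quad\text{on }[0,\Omega]\times\cT,
\]
by convexity for $\omega\le\omega_1$ and by continuity for $\omega\ge\omega_1$. By compactness, the inequality survives a small decrease of both arguments $\xi_0\pm\Delta$. Lemma~\ref{lem:design}(c) then applies with some $h_w<(1-k_a)\xi_0=2\tau_\Sigma/(1+k_a)$.
\end{proof}

\section{Numerical Examples and Discussion}\label{sec:example}
\subsection{Pure delay}
Take $n=0$ and $\tau_0=0.5$~s, as in~\cite{MPD}. Identical ACC gains need $h_w\ge1$~s, and the example in~\cite{MPD} uses $h_w=1.2$~s, $k_v=0.8$, $k_p=0.1$. Now let every vehicle use $h_w=0.95$~s, with the following gains in SI units:
\[
\begin{array}{l|cc}
 & k_v & k_p=k_v/19\\ \hline
\text{odd vehicles} & 50/63\approx0.794 & \approx0.042\\
\text{even vehicles} & 100/63\approx1.587 & \approx0.084
\end{array}
\]
By Theorem~\ref{thm:necessary}(c), a platoon that uses either row alone is string unstable. Appendix~\ref{app:C} proves that the alternating platoon is robustly string stable for all delays $\tau_i\in[0,0.5]$~s. The critical headway lies between $0.81$~s and $0.885$~s. An approximate evaluation of the conformal map suggests $c^*\approx1.70$, but only the bounds in Theorem~\ref{thm:size}(c) are proved.

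\subsection{Lag with a short delay}
Take $n=1$, $\bar T_1=0.5$~s and $\tau_0=0.1$~s. Identical gains need $h_w\ge1.2$~s. Here $\omega_0\approx4.33$~rad/s, so $h^*$ lies between $0.46$~s and $0.73$~s.

These reductions have costs. Below $2\tau_\Sigma$, every vehicle amplifies some frequency of its immediate predecessor when the actuator is slowest, although the gain from the leader can be kept close to one. The construction uses small position gains near $h^*$, which slows the decay of spacing errors. In Corollary~\ref{cor:lag}, the largest velocity gain grows without bound as $h_w\to0$.

\section{Conclusion}\label{sec:conclusion}
When string stability is required over one period of a gain pattern, the headway limit of the linear ACC law with the actuator~\eqref{eq:model} is exactly $h^*=\psi'(0)$. The same conformal map gives the lower bound and the distribution of gains that approaches it. With identical gains, the limit is governed by the sum of the lags and the delay. With non-identical gains it is governed, within a factor $\pi/2$, by the frequency at which the phase lag reaches $90^\circ$. A delay therefore imposes a positive limit, while a single lag does not. The exact limits for a fixed $k_a>0$, and for lags that differ between vehicles, remain open.

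\appendix
\section{}\label{app:A}
\begin{proof}[Proof of Lemma~\ref{lem:measure}]
\textbf{Step 1: the curve $A=\pi$.} Let $\alpha_0=\arg s$ and $\alpha_l=\arg(1+\bar T_ls)$. Then
\[
\omega\,\partial_\sigma A=-\sum_{l=0}^n\sin^2\alpha_l<0,\qquad
2\omega\,\partial_\omega A=2\tau_0\omega+\sum_{l=0}^n\sin2\alpha_l .
\]
As $\sigma$ runs over $\mathbb R$, $A$ decreases from $(n+1)\pi+\tau_0\omega$ to $\tau_0\omega$. So the set $A=\pi$ is a smooth graph $\sigma=X(\omega)$, $0<\omega<\pi/\tau_0$. We have $X(\omega_0)=0$, and $X\to+\infty$ as $\omega\to\pi/\tau_0$.

We claim that $\partial_\omega A>0$ on this graph. For $\sigma\ge0$ this holds because all $\alpha_l\le\pi/2$. For $\sigma<0$, the angle $\vartheta=\pi-\alpha_0=\tau_0\omega+\sum_{l\ge1}\alpha_l$ is less than $\pi/2$, and
\[
-\sin2\alpha_0=\sin2\vartheta<2\tau_0\omega+\sum_{l\ge1}\sin2\alpha_l .
\]
This proves the claim, so $X$ is strictly increasing. Where $X<0$ we have $\tau_0\omega\le\vartheta\le\omega/|X|$. Hence $X(0^+)$ is finite and negative.

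It follows that $\cS=\{|\omega|<Y(|\sigma|)\}$, where $Y=X^{-1}$ increases from $\omega_0$ to $\pi/\tau_0$ on $[0,\infty)$. By symmetry, $\psi$ is odd and real, and it maps the first-quadrant part of $\cS$ onto that of the strip. By Lemma~\ref{lem:classical}(a), it extends continuously to the boundary, and it sends $j[0,\omega_0]$ onto $j[0,\pi]$ and $\Gamma$ onto $j\pi+[0,\infty)$.

\smallskip
\textbf{Step 2: inversion of $z$.} Let
\[
\cW=\{\omega>0,\ A<\pi\}=\{0<\omega<\pi/\tau_0,\ \sigma>X(\omega)\}.
\]
Points of $\cW$ with $\sigma\le0$ have $\omega<\omega_0$, so $\cW\subset\cS$. In the upper half-plane, $\im(\log z)'=\partial_\sigma A<0$. Integrating along segments shows that $\log z$ is injective there. Since $0<A<\pi$ on $\cW$, the function $z$ maps $\cW$ injectively into the upper half-plane. This map is proper, because $z$ is real on $\partial\cW$ and $|z|\to\infty$ as $s\to\infty$ in $\cW$. It is therefore onto, and it is a homeomorphism of the closures.

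Put $k_0=-z(X(0^+))$, so that $0<k_0<L$. As $k$ increases through $\mathbb R$, the point $z^{-1}(-k)$ moves along the real axis for $k\le k_0$. It climbs the part of the graph with $\omega\le\omega_0$ for $k_0\le k\le L$, and it follows $\Gamma$ for $k\ge L$.

\smallskip
\textbf{Step 3: monotonicity of $V=\im\psi$.} On the upper half $\cS_+$ of $\cS$, the function $V$ is harmonic and $0<V<\pi$. It equals $0$ on the real axis and $\pi$ on the upper edge.

For $0<t<\omega_0$, the function $V(s+jt)-V(s)$ is nonnegative on the boundary of $\{0<\omega<Y(|\sigma|)-t\}$. By Lemma~\ref{lem:classical}(c) it is nonnegative inside. So $V$ is nondecreasing in $\omega$.

For $t>0$, the reflection $s\mapsto2t-\bar s$ maps $\cS_+\cap\{\sigma<t\}$ into $\cS_+$, because $|2t-\sigma|\ge|\sigma|$ there. The function $V(s)-V(2t-\bar s)$ is nonnegative on the boundary of this set, and hence inside. Since $V$ is even in $\sigma$, it is nonincreasing in $|\sigma|$.

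\smallskip
\textbf{Step 4: the measure.} Let $\nu(k)=\pi^{-1}V(z^{-1}(-k))$. This function is continuous, equals $0$ for $k\le k_0$, and equals $1$ for $k\ge L$. Between these values, $\omega$ increases and $|\sigma|$ decreases along the path $z^{-1}(-k)$. So $\nu$ is nondecreasing by Step~3, and it is the distribution function of a probability measure on $[k_0,L]$ without atoms.

The functions $\psi(z^{-1}(w))$ and $\int\log(1+w/k)\,d\nu(k)$ are analytic in $\im w>0$. Their imaginary parts are bounded and have the same limit $\pi\nu(k)$ at each real point $w=-k$. By Lemma~\ref{lem:classical}(c), the two functions differ by a real constant. Both vanish at $w=0$, so they are equal. Taking for $\mu$ the distribution of $\xi=1/k$ proves~\eqref{eq:rep}.

\smallskip
\textbf{Step 5: moments and sign.} Both sides of~\eqref{eq:rep} are analytic near $0$. We have $z=s+\tau_\Sigma s^2+O(s^3)$, and $\psi=h^*s+O(s^3)$ because $\psi$ is odd. Comparing coefficients gives~\eqref{eq:moments}.

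The segment $j(0,\omega_0)$ cuts the bounded piece $\cW\cap\{\sigma<0\}$ from $\cW$. The image of the segment under $z$ is the arc $\{jR(\varphi)e^{j\varphi}:0<\varphi<\pi/2\}$, so the image of the piece is $\{jre^{j\varphi}:0<\varphi<\pi/2,\ 0<r<R(\varphi)\}$. A point $jre^{j\varphi}$ as in~\eqref{eq:positive} lies outside the closure of this set. It therefore equals $z(s)$ for some $s\in\overline\cW$ with $\sigma>0$. The integral in~\eqref{eq:positive} is then $\re\psi(s)$, which is positive.
\end{proof}

\section{}\label{app:B}
\begin{proof}[Proof of Lemma~\ref{lem:design}]
(a) Since $\rho$ and $\phi$ increase with $\omega$, we may assume that $\phi=\varphi\le\pi/2$. We raise the lags to their upper bounds one at a time, and lower $\omega$ so that $\phi$ stays equal to $\varphi$. At the end $\rho=R(\varphi)$, so it suffices to show that $\rho$ does not increase on the way.

While $T_l$ is raised, the factors of $\rho$ that belong to the other lags do not increase. Let $\chi(\omega)=\tau_0\omega+\sum_{l'\ne l}\arctan(T_{l'}\omega)$. Then $0<\chi\le\varphi$, and $\omega\chi'\le\chi$ by concavity. The remaining factor of $\rho$ is $\omega\sqrt{1+T_l^2\omega^2}=\omega/\cos(\varphi-\chi(\omega))$, and
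\[
\omega\frac{d}{d\omega}\log\frac{\omega}{\cos(\varphi-\chi)}=1-\omega\chi'\tan(\varphi-\chi)\ge1-\chi\cot\chi>0 .
\]
So this factor also decreases as $\omega$ is lowered.

\smallskip
(b) The numerator in $\ell$ equals $|1+j\xi\rho e^{j\tilde\phi}|^2$. It vanishes only if $\tilde\phi=\pi/2$ and $\xi\rho=1$. This cannot happen, because (a) then gives $\rho\ge L$. Near $\omega=0$ we have $\tilde\phi=\phi$, so the ratio in $\ell$ is analytic, even in $\omega$, and equal to $1$ at $\omega=0$. Expanding it gives the claim.

\smallskip
(c) We have $|\cD_i(j\omega)|\ge\omega^2-\gamma_i\omega-k_{pi}$ and $k_a<1$. So there is an $\Omega$ such that $|H_i(j\omega)|\le1$ for all $\omega\ge\Omega$, all $\eps\le1$ and all admissible parameters. Let $0<\omega\le\Omega$, and write $z_i=z(s;\tau_i,T)$. From~\eqref{eq:H},
\begin{gather*}
\frac1{H_i}=\frac{1+\xi_iz_i}{1+k_a\xi_is}\cdot\frac{1+gB_i}{1+gC_i},\\
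g=\frac{\eps s}{s+\eps},\qquad B_i=\frac{h_w-\xi_iz_i/s}{1+\xi_iz_i},\qquad C_i=\frac{-k_a\xi_i}{1+k_a\xi_is}.
\end{gather*}
At $s=j\omega$ we have $z_i=j\rho e^{j\phi_i}$ with $0\le\phi_i\le\phi$, and so $\sin\phi_i\le\sin\tilde\phi$. Hence the first factor has modulus at least $\exp(\omega^2\ell(\xi_i,\omega,T))$. In particular, $1+\xi_iz_i$ is bounded away from zero.

It follows that $B_i(j\omega)$ has uniformly bounded first and second derivatives on $[-\Omega,\Omega]$. Its real part is even and its imaginary part is odd, so
\[
\re B_i=B_i(0)+O(\omega^2),\qquad \im B_i=O(\omega).
\]
Put $p=\eps\omega^2/(\eps^2+\omega^2)$, so that $0<p\le\eps$. Then $g=p(1+j\eps/\omega)$ and $|g|^2=\eps p$. For small $\eps$,
\[
\log|1+gB_i|=\re(gB_i)+O(|g|^2)=p\,[B_i(0)+O(\omega^2)+O(\eps)].
\]
The same holds for $C_i$. Therefore, with a constant $K$ that does not depend on $\eps$, $\omega$ or the admissible parameters,
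\begin{equation}\label{eq:each}
-\log|H_i(j\omega)|\ge\omega^2\bigl[\ell(\xi_i,\omega,T)-K\eps\bigr]+p\,\bigl[h_w-(1-k_a)\xi_i-K\eps\bigr].
\end{equation}
Now sum over one period. The function $\sum_i\ell(\xi_i,\cdot,\cdot)$ has a positive minimum on $[0,\Omega]\times\cT$, and $\sum_i[h_w-(1-k_a)\xi_i]>0$. So the sum is positive for small $\eps$, which proves robust string stability.

Finally, the expression~\eqref{eq:sign} increases with $\xi$. So in the sequence $\ell(\xi_1,\omega,T),\dots,\ell(\xi_m,\omega,T)$, the nonnegative terms come first. The total is positive, and hence every partial sum is nonnegative. By~\eqref{eq:each}, the product of the $H_i$ over an initial part of a period has modulus at most $1+O(\eps)$. Each complete period contributes a factor of modulus at most one.
\end{proof}

\section{}\label{app:C}
\begin{proof}[Proof of Theorem~\ref{thm:size}(c) and of the first example]
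By scaling time, we may take $\tau_0=1$.

\smallskip
\textbf{Step 1: the lower bound.} On $\Gamma$ we have $\sigma=\omega\tan(\omega-\frac\pi2)\ge\frac\pi2(\omega-\frac\pi2)$. So $\cS$ is contained in $\{|\omega|<\frac\pi2+\frac2\pi|\sigma|\}$. The Schwarz--Christoffel map of the strip onto this domain is
\[
\zeta\mapsto C\int_0^\zeta\cosh^q(t/2)\,dt,\qquad q=\frac2\pi\arctan\frac2\pi\approx0.3609,
\]
where $C$ is fixed by $j\pi\mapsto j\pi/2$. Lemma~\ref{lem:classical}(b) bounds $c^*$ by a Beta integral:
\[
c^*\ge\frac1C=\frac4\pi\int_0^{\pi/2}\cos^qt\,dt\approx1.625 .
\]

\smallskip
\textbf{Step 2: a family of patterns.} Let $c\in\{1.77,\,1.8\}$ and $\eps>0$. Put
\[
\xi_{1,2}=c\pm\sqrt{c(2-c)},\qquad b=1+h_w\eps,\qquad k_{vi}=\frac1{b\xi_i},\qquad k_{pi}=\eps k_{vi}.
\]
For $\omega>0$, let $S=\omega^{-1}\sin\min\{\omega,\pi/2\}$ and $t=\omega^2/(\omega^2+\eps^2)$. From~\eqref{eq:H},
\begin{align*}
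|H_i(j\omega)|^{-2}&=1+t\bigl[b^2\xi_i^2\omega^2-2b^2\xi_i\omega\sin(\tau_i\omega)+b^2-1-2\eps b\xi_i\cos(\tau_i\omega)\bigr]\\
&\ge1+t(P_i+Q_i),
\end{align*}
where $P_i=b^2\omega^2\xi_i(\xi_i-2S)$ and $Q_i=b^2-1-2\eps b\xi_i$.

Call a pair $(y_1,y_2)$ \emph{good} if $y_1+y_2\ge0$ and $y_1+y_2+y_1y_2\ge0$. For a good pair, both numbers $1+y_i$ are positive and their product is at least $1$. Multiplication by $t\in[0,1]$ preserves goodness. We have $P_1\ge P_2$ and $Q_1\le Q_2$. So if $P$ and $Q$ are good, then
\[
2(P_1Q_2+P_2Q_1)=(P_1+P_2)(Q_1+Q_2)-(P_1-P_2)(Q_1-Q_2)\ge0,
\]
and $P+Q$ is good. Thus the pattern is robustly string stable whenever $P$ and $Q$ are good for all $\omega>0$.

\smallskip
\textbf{Step 3: $P$ is good.} We treat $(c,b)=(1.8,1.05)$, and $c=1.77$ with $b\ge1$ close to $1$. Using $\xi_1^2+\xi_2^2=4c$ and $\xi_1\xi_2=2c(c-1)$, we find $P_1+P_2=4cb^2\omega^2(1-S)\ge0$ and
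\[
P_1+P_2+P_1P_2=4cb^2\omega^4(J-\beta),\qquad J=\frac{1-S}{\omega^2}+\alpha\Bigl(S-\frac c2\Bigr)^2,
\]
where $\alpha=2b^2(c-1)\ge1.54$ and $\beta=\frac12b^2c(c-1)(2-c)<0.16$.

Let $\omega\le\pi/2$. Then $(1-S)/\omega^2\ge\frac16-\frac{\omega^2}{120}\ge\frac18$. So $\omega^2\le8(1-S)$, and substituting this back gives $(1-S)/\omega^2\ge\frac1{10}+\frac S{15}$. Minimizing over $S$, we obtain
\[
J\ge\frac1{10}+\frac c{30}-\frac1{900\alpha}.
\]
For $(c,b)=(1.8,1.05)$ this exceeds $0.1593$, while $\beta=0.15876$. For $c=1.77$ it exceeds $0.1582$, while $\beta<0.1568\,b^2$.

Let $\omega\ge\pi/2$, so that $S=1/\omega<0.64$. If $S\le\frac12$, then $J\ge1.54(0.385)^2>0.22$. If $S\ge\frac12$, then $(1-S)/\omega^2=S^2(1-S)\ge\frac18$, and $J\ge\frac18+1.54(0.245)^2>0.21$. In every case $J>\beta$.

\smallskip
\textbf{Step 4: $Q$ is good.} Let $c=1.77$ and $h_w>c$. As $\eps\to0$, we have $b\to1$, $Q_1+Q_2=4\eps(h_w-c)+O(\eps^2)$ and $Q_1Q_2=O(\eps^2)$. So the pattern is robustly string stable for small $\eps$. Corollary~\ref{cor:main} then gives $c^*\le1.77$.

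Finally, let $c=1.8$, $h_w=1.9$ and $\eps=1/38$. Then $b=1.05$ and $(\xi_1,\xi_2)=(2.4,1.2)$. The pair $Q\approx(-0.0301,\,0.0362)$ is good. Rescaling to $\tau_0=0.5$~s gives the gains in Section~\ref{sec:example}.
\end{proof}

\end{document}
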